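\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\leqc}{\leq_c}
\newcommand{\leqst}{\leq_{st}}
\newcommand{\leqhr}{\leq_{hr}}
\newcommand{\leqd}{\leq_{disp}}
\newcommand{\IHR}{\mathrm{IHR}}
\newcommand{\DHR}{\mathrm{DHR}}
\newcommand{\IOR}{\mathrm{IOR}}
\newcommand{\DOR}{\mathrm{DOR}}

\begin{document}

\title{A short proof of three ordering theorems for the enlarged log-logistic family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arab, Hadjikyriakou and Oliveira gave conditions on the parameters of two enlarged log-logistic distributions that imply the hazard rate, usual stochastic or convex transform order, with a separate proof for each order. We prove the three theorems together, under their original assumptions, starting from the sign of a single affine function. The assumptions of the hazard rate theorem force the increasing map between the two distributions to be convex and to lie above the identity, and they make the reciprocal of the second hazard rate concave. The conclusion then takes one line. Of the five inequalities assumed in that theorem, one can be removed and three can be weakened. The same formulas give short proofs of two further theorems of these authors, on the distorted odds-Marshall-Olkin model.

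\medskip
\noindent\textbf{Keywords:} Hazard rate order, Convex transform order, Log-logistic, Odds function

\noindent\textbf{MSC Classification:} 60E15, 60E05, 62E10
\end{abstract}

\section{Introduction}

Lifetime models are often enlarged by adding parameters, as in the construction of \citet{MO}, and one then wants to know which changes of the parameters make a lifetime longer or more skewed. \citet{AHO} studied this question for a three-parameter transformation of the odds function, the distorted odds-Marshall-Olkin (d-oMO) model, and for the enlarged log-logistic (ELL) distributions whose quantile functions generate it. Their central results compare two ELL distributions in the usual stochastic order (Theorem~5.3), the hazard rate order (Theorem~5.7) and the convex transform order (Theorem~5.11). They do not single out one of these. We regard the hazard rate theorem as the main one, and prove all three. Our numbering of their results, and our comments on them, refer to the arXiv version.

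The only earlier proofs we know are the original ones. For the hazard rate order, the difference of the reciprocal hazard rates is differentiated, the sign of the derivative is reduced to a bound on a quotient of fractional powers, and this quotient is differentiated in turn. The usual stochastic order needs a second analysis of this kind, with other auxiliary functions. The convex transform order comes last, from a short third computation. Our observation is that this last computation makes the other two unnecessary. In particular, the assumptions of the hazard rate theorem already imply the convex transform order, and one can pass from there to the hazard rates by convexity alone.

The general ideas involved are classical. Testing the convex transform order of \citet{vZ} on a ratio of quantile densities is standard; see, for example, \citet{ABM}. The passage from transform orders to the dispersive order goes back to \citet{DK} and \citet{AABK}, and \citet[Theorem~5.15]{AHO} use it to compare a d-oMO distribution with an ELL one. \citet{Ba} and \citet{BK} showed that the dispersive order between lifetimes implies the hazard rate order if one of them has increasing hazard rate. This cannot be applied as it stands, since ELL hazard rates tend to zero. Our last step is their argument on the logarithmic scale, where the requirement on a hazard rate $h$ is that $xh(x)$ increases, the property studied by \citet{La}. A transform order also serves as a route to the hazard rate order in \citet{Yu}, for exponential order statistics. None of these results is assumed below.

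Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:ELL} contains the proof, the deduction of the three original statements and a discussion of the assumptions. Section~\ref{sec:doMO} applies the same formulas to the d-oMO model.

\section{Preliminaries and basic definitions}
\label{sec:prelim}

All distributions have densities, and monotonicity is meant in the weak sense. For a distribution function $F$ with density $f$, put $\overline F=1-F$. The hazard rate $h_F=f/\overline F$ and the odds function $\Lambda_F=F/\overline F$ are considered on the interval where $0<F<1$.

\begin{definition}
We write $F\in\IHR$ ($F\in\DHR$) if $h_F$ is increasing (decreasing), and $F\in\IOR$ ($F\in\DOR$) if $\Lambda_F$ is convex (concave).
\end{definition}

\begin{definition}
For distribution functions $F_1$ and $F_2$, we write
\begin{enumerate}
\item $F_1\leqst F_2$ (usual stochastic order) if $F_1\geq F_2$;
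\item $F_1\leqhr F_2$ (hazard rate order) if $h_{F_1}\geq h_{F_2}$;
\item $F_1\leqd F_2$ (dispersive order) if $F_2^{-1}\circ F_1(x)-x$ is increasing;
\item $F_1\leqc F_2$ (convex transform order) if $F_2^{-1}\circ F_1$ is convex.
\end{enumerate}
\end{definition}

Background on these orders can be found in \citet{SS}.

\section{The enlarged log-logistic family of distributions}
\label{sec:ELL}

\begin{definition}[\citealp{AHO}]
For $\alpha\geq0$ and $\beta,\theta>0$, the ELL distribution function is
\[
K_{\alpha,\beta,\theta}(x)=1-\frac{1}{z^{1/\theta}+1-\alpha},
\qquad\text{where } z=\frac x\beta+\alpha^\theta,\quad x\geq0.
\]
\end{definition}

Abbreviate $K=K_{\alpha,\beta,\theta}$ and $h=h_K$. Directly from the definition, the inverse of the odds function $\Lambda_K(x)=z^{1/\theta}-\alpha$ is
\begin{equation}
\label{eq:q}
q(t)=\beta\big((\alpha+t)^\theta-\alpha^\theta\big),\qquad t\geq0,
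\end{equation}
and the hazard rate is given by
\begin{equation}
\label{eq:h}
\frac1{h(x)}=\beta\theta\left(z+(1-\alpha)z^{1-1/\theta}\right),\qquad x>0.
\end{equation}

\subsection{Stochastic comparisons within the family}

Let $K_1$, $h_1$, $q_1$ and $z_1$ correspond to a second triple $(\alpha_1,\beta_1,\theta_1)$. The map $\psi=K_1^{-1}\circ K=q_1\circ q^{-1}$ satisfies $\psi(0)=0$ and
\begin{equation}
\label{eq:psi}
\psi'(q(t))=\frac{q_1'(t)}{q'(t)}
=\frac{\beta_1\theta_1(\alpha_1+t)^{\theta_1-1}}{\beta\theta(\alpha+t)^{\theta-1}},\qquad t>0.
\end{equation}
We denote by $\psi'(0+)\in[0,\infty]$ the limit of this expression as $t\downarrow0$.

\begin{theorem}
\label{thm:main}
Let $\alpha,\alpha_1\geq0$ and $\beta,\beta_1,\theta,\theta_1>0$, and consider the conditions
\begin{description}
\item[(A)] $\theta\leq\theta_1$ and $\alpha_1(\theta-1)\leq\alpha(\theta_1-1)$;
\item[(B)] $\psi'(0+)\geq1$, which for $\alpha,\alpha_1>0$ reads $\beta\theta\alpha^{\theta-1}\leq\beta_1\theta_1\alpha_1^{\theta_1-1}$;
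\item[(C)] $(1-\alpha_1)(\theta_1-1)\geq0$.
\end{description}
\begin{enumerate}
\item $K\leqc K_1$ if and only if (A) holds.
\item Assume (B). If (A) holds, or if $\theta=\theta_1$ and $\beta\leq\beta_1$, then $K\leqd K_1$ and $K\leqst K_1$.
\item If (A), (B) and (C) hold, then $K\leqhr K_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The logarithmic derivative of \eqref{eq:psi} with respect to $t$ is
\[
\frac{\theta_1-1}{\alpha_1+t}-\frac{\theta-1}{\alpha+t}
=\frac{(\theta_1-\theta)t+\alpha(\theta_1-1)-\alpha_1(\theta-1)}{(\alpha+t)(\alpha_1+t)}.
\]
So $\psi$ is convex exactly when the affine numerator is nonnegative for all $t>0$, which is (A).

2. Under (A), $\psi'$ is increasing. If $\theta=\theta_1$, the numerator is constant, so $\psi'$ is monotone, with limit $\beta_1/\beta$ at infinity. In either case of the statement, (B) gives $\psi'\geq1$. Thus $\psi(x)-x$ increases from $0$, and $K=K_1\circ\psi\geq K_1$.

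3. The power $z_1^{1-1/\theta_1}$ is concave for $\theta_1\geq1$ and convex for $\theta_1\leq1$, so \eqref{eq:h} and (C) show that $1/h_1$ is concave. A positive concave function on $(0,\infty)$, divided by $x$, is decreasing. Hence $xh_1(x)$ is increasing. Moreover $x\leq\psi(x)\leq x\psi'(x)$, by part~2 and because $\psi$ is convex with $\psi(0)=0$. Since $\overline K=\overline K_1\circ\psi$, we get, for $x>0$,
\[
xh(x)=x\psi'(x)\,h_1(\psi(x))\geq\psi(x)\,h_1(\psi(x))\geq xh_1(x).\qedhere
\]
\end{proof}

Part~1, applied to $(K,K_1)$ and to $(K_1,K)$, gives both halves of Theorem~5.11 of \citet{AHO}, and its proof is essentially their computation written in the variable $t$. The other two theorems follow, with their original assumptions.

\begin{corollary}[{\citealp[Theorem~5.7]{AHO}}]
\label{cor:hr}
We have $K\leqhr K_1$ whenever all six parameters are positive and
\begin{description}
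\item[(HR1)] (i) $\beta\theta\alpha^{\theta-1}\leq\beta_1\theta_1\alpha_1^{\theta_1-1}$ and (ii) $\beta\theta\alpha^{\theta}\leq\beta_1\theta_1\alpha_1^{\theta_1}$;
\item[(HR2)] $\theta<\theta_1$;
\item[(HR3)] $(1-\alpha_1)(\theta_1-1)\geq0$;
\item[(HR4)] $\big(\frac1\alpha-1\big)(\theta-1)\leq\big(\frac1{\alpha_1}-1\big)(\theta_1-1)$.
\end{description}
\end{corollary}

\begin{proof}
Adding $\theta-1<\theta_1-1$ to (HR4) gives $(\theta-1)/\alpha<(\theta_1-1)/\alpha_1$, so (A) holds. Conditions (B) and (C) are (HR1)(i) and (HR3).
\end{proof}

In the next statement $\alpha$ or $\alpha_1$ may vanish, and $0^{p}$ stands for $\lim_{t\downarrow0}t^p\in\{0,1,\infty\}$.

\begin{corollary}[{\citealp[Theorem~5.3]{AHO}}]
\label{cor:st}
We have $K\leqst K_1$ under either of the conditions
\begin{description}
\item[(ST1)] $\theta<\theta_1$, $\beta\theta\alpha^{\theta-1}<\beta_1\theta_1\alpha_1^{\theta_1-1}$ and $\alpha_1(1-\theta)-\alpha(1-\theta_1)\geq0$;
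\item[(ST2)] $\theta=\theta_1$, $\beta<\beta_1$, $\beta\alpha^{\theta-1}<\beta_1\alpha_1^{\theta-1}$ and $(1-\theta)(\beta_1\alpha_1^\theta-\beta\alpha^\theta)>0$.
\end{description}
\end{corollary}

\begin{proof}
Both conditions include $q'(0+)<q_1'(0+)$, which implies (B). Moreover, (ST1) contains (A), and (ST2) contains the other alternative in part~2 of Theorem~\ref{thm:main}.
\end{proof}

\subsection{The role of the assumptions}

The three theorems are now proved, and the rest of this section only discusses their assumptions.

\begin{remark}
Neither (HR1)(ii) nor the last inequality of (ST2) was used. For instance, Theorem~\ref{thm:main} gives $K_{1,1,1}\leqhr K_{1/4,2,2}$, although (HR1)(ii) fails. We have also avoided a step of the original proof under (ST1), which asserts that
\[
\frac{1-\theta}{\theta}\,\frac{\alpha_1^{\theta_1}}{\beta}-\frac{1-\theta_1}{\theta_1}\,\frac{\alpha^\theta}{\beta_1}
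\]
is positive. For the triples $(1,1,2)$ and $(1,2,3)$, which satisfy (ST1), this number is $-1/6$.
\end{remark}

\begin{remark}
Condition (B) is necessary for $K\leqst K_1$, and hence for $K\leqhr K_1$, because $\psi(x)/x\to\psi'(0+)$ as $x\downarrow0$. It must therefore be kept when $\alpha=0$. It is omitted in Corollary~5.8 of \citet{AHO}, whose assumptions admit the pair $K_{0,1,1/2}$, $K_{1,1,1}$. The hazard rates of this pair, $2x/(1+x^2)$ and $1/(1+x)$, cross.
\end{remark}

Condition (C) served only to make $xh_1(x)$ increasing. This leads to the weakest condition on $K_1$ alone that can take its place.

\begin{proposition}
Fix $\alpha_1\geq0$ and $\beta_1,\theta_1>0$. Then $K\leqhr K_1$ for every ELL distribution $K$ satisfying (A) and (B) if and only if $\min\{\alpha_1,\theta_1\}\leq1$.
\end{proposition}

\begin{proof}
If $\alpha_1\leq1$, then, by \eqref{eq:h},
\[
\frac1{xh_1(x)}=\theta_1\Big(1+\frac{\beta_1\alpha_1^{\theta_1}}{x}\Big)\Big(1+(1-\alpha_1)z_1^{-1/\theta_1}\Big)
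\]
is a product of positive decreasing functions, so the proof of part~3 of Theorem~\ref{thm:main} applies. If $\theta_1\leq1<\alpha_1$, then (C) holds.

If $\alpha_1,\theta_1>1$, take $\alpha=\alpha_1$, $\theta=\theta_1$ and $\beta<\beta_1$, so that (A) and (B) hold. As $x\to\infty$, \eqref{eq:h} gives
\[
\frac1{h(x)}-\frac1{h_1(x)}=\theta(\alpha-1)\big(\beta_1^{1/\theta}-\beta^{1/\theta}\big)x^{1-1/\theta}+O(1),
\]
so $h(x)<h_1(x)$ for large $x$.
\end{proof}

\section{The distorted odds-Marshall-Olkin model}
\label{sec:doMO}

Formulas \eqref{eq:q} and \eqref{eq:h} also account for shape properties of the model from which the ELL family arose.

\begin{definition}[\citealp{AHO}]
The d-oMO distribution function $G=G_{\alpha,\beta,\theta}$ with baseline $F$ is determined by $\Lambda_G=q\circ\Lambda_F$ or, equivalently, by $F=K\circ\Lambda_G$.
\end{definition}

\subsection{Preservation of monotone hazard rates}

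\begin{theorem}
\label{thm:IHR}
Let $\alpha,\beta,\theta>0$ and $D=\beta\theta\alpha^\theta-\alpha-\theta+1$.
\begin{enumerate}
\item If $D\leq0$, $(1-\alpha)(\theta-1)\leq0$ and $F\in\IHR$, then $G\in\IHR$.
\item If $D\geq0$, $(1-\alpha)(\theta-1)\geq0$ and $F\in\DHR$, then $G\in\DHR$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $r=1/h$. From $h_F=h(\Lambda_G)\Lambda_G'$ and $h_G=\Lambda_G'/(1+\Lambda_G)$ we get
\[
h_G=h_F\,\frac{r(\Lambda_G)}{1+\Lambda_G}.
\]
The derivative of $r(y)/(1+y)$ has the sign of $N(y)=(1+y)r'(y)-r(y)$. Here $N'(y)=(1+y)r''(y)$, and $N(0)=-D/\alpha$, since \eqref{eq:h} gives $r(0)=\beta\theta\alpha^{\theta-1}$ and $r'(0)=(\alpha+\theta-1)/\alpha$. In case~1, $r$ is convex by \eqref{eq:h}, so $N\geq0$ and $h_G$ is a product of nonnegative increasing functions. In case~2, $r$ is concave, so $N\leq0$ and both factors are decreasing.
\end{proof}

\begin{remark}
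This contains Theorem~4.5 of \citet{AHO}. Its first two parts assume the strict forms of the inequalities above, and these force $\alpha>0$, as $D=1-\theta$ when $\alpha=0$. Its last two parts assume $\alpha=1$ or $\theta=1$, with $\beta\leq1$ for $\IHR$ and $\beta\geq1$ for $\DHR$. For $\alpha=1$ we have $D=\theta(\beta-1)$. For $\theta=1$ the distribution $G$ does not depend on $\alpha$, so we may take $\alpha=1$.
\end{remark}

\subsection{Comparisons between the two families}

\begin{theorem}[{\citealp[Theorem~5.14]{AHO}}]
Let $\alpha,\alpha_1\geq0$ and $\beta,\beta_1,\theta,\theta_1>0$.
\begin{enumerate}
\item If $F\in\IOR$ and $\theta,\theta_1\geq1$, then $G\leqc K_1$.
\item If $F\in\DOR$ and $\theta,\theta_1\leq1$, then $K_1\leqc G$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $K_1^{-1}\circ G=q_1\circ q\circ\Lambda_F$, a composition of increasing functions. In case~1 all three are convex, and so is the composition. In case~2 all three are concave, so the composition is concave and its inverse $G^{-1}\circ K_1$ is convex.
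\end{proof}

\begin{thebibliography}{99}

\bibitem[Ahmed et~al.(1986)]{AABK}
Ahmed AN, Alzaid A, Bartoszewicz J, Kochar SC (1986) Dispersive and superadditive ordering. Adv Appl Probab 18:1019--1022

\bibitem[Arab et~al.(2025)]{AHO}
Arab I, Hadjikyriakou M, Oliveira PE (2025) Stochastic orders and shape properties for a new distorted proportional odds model. Stat Papers 66(5). doi:10.1007/s00362-025-01730-w; arXiv:2411.03828

\bibitem[Arriaza et~al.(2026)]{ABM}
Arriaza A, Belzunce F, Mart\'inez-Riquelme C (2026) Sufficient conditions for some transform orders based on the quantile density ratio. arXiv:2601.17501

\bibitem[Bagai and Kochar(1986)]{BK}
Bagai I, Kochar SC (1986) On tail-ordering and comparison of failure rates. Commun Stat Theory Methods 15:1377--1388

\bibitem[Bartoszewicz(1985)]{Ba}
Bartoszewicz J (1985) Dispersive ordering and monotone failure rate distributions. Adv Appl Probab 17:472--474

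\bibitem[Deshpande and Kochar(1983)]{DK}
Deshpande JV, Kochar SC (1983) Dispersive ordering is the same as tail-ordering. Adv Appl Probab 15:686--687

\bibitem[Lariviere(2006)]{La}
Lariviere MA (2006) A note on probability distributions with increasing generalized failure rates. Oper Res 54:602--604

\bibitem[Marshall and Olkin(1997)]{MO}
Marshall AW, Olkin I (1997) A new method for adding a parameter to a family of distributions with application to the exponential and Weibull families. Biometrika 84:641--652

\bibitem[Shaked and Shanthikumar(2007)]{SS}
Shaked M, Shanthikumar JG (2007) Stochastic Orders. Springer, New York

\bibitem[van Zwet(1964)]{vZ}
van Zwet WR (1964) Convex Transformations of Random Variables. Mathematisch Centrum, Amsterdam

\bibitem[Yu(2016)]{Yu}
Yu Y (2016) On stochastic comparisons of order statistics from heterogeneous exponential samples. arXiv:1607.06564

\end{thebibliography}

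\end{document}
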